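# Superexponential Lower Bounds for Scenario Consensus Algorithms with Dynamic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Scenario consensus algorithms coordinate the scenarios of a stochastic program through multipliers, which are updated with a sequence of weights. We study how much can be gained by tuning this sequence. For every large even $N$, we construct a two-scenario program with $N$ binary first-stage variables, only $2N-1$ feasible plans, costs in $[-4,4]$ and no duality gap.

On its convexification, the Dynamic Progressive Hedging Algorithm (DPHA) needs $N^{(1/2-o(1))N}$ iterations to reach error $1/2$ under every non-decreasing sequence of weights, while a suitable decreasing sequence solves it in two iterations. The exponent $1/2$ is exact for averaged iterates: a constant weight attains it on every program with $N$ binary first-stage variables and costs in $[-4,4]$.

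On the same instance, the Subgradient Algorithm (SA) and the DPHA-based Heuristic (DPHH) need $N^{(1/2-o(1))N}$ iterations to generate the optimal plan or a Lagrangian bound within one unit of the optimum. This holds for all positive weights, even if chosen with full knowledge of the instance, provided that ties follow a fixed list of the plans or that the weights have finite binary or decimal expansions. Under the same proviso, a three-variable example answers a question of Lagos: the SA can converge to the optimal value without ever generating the optimal plan.

**Keywords:** mixed-integer stochastic programming, progressive hedging, subgradient method, consensus functions, lower bounds

## 1 Introduction

Planning problems under uncertainty are often solved one scenario at a time, with prices that push the scenarios toward a common plan. The behavior of these methods depends strongly on the weights used to update the prices. When a method is slow, the usual remedy is to look for better weights.

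Lagos [14] studies several such methods under the name Scenario Consensus Algorithms. He proves that progressive hedging converges on convex problems with bounded non-decreasing weights, derives a heuristic for integer problems, and combines the subgradient method with the consensus functions of the Multiple Scenario Approach (MSA). His guarantees give no iteration count in terms of the number of first-stage variables. We show how large any such count must be, even when the weights are tuned to the instance.

### 1.1 Preliminaries

We consider two-stage programs
$$\min_{x\in\mathcal X}\ \sum_{k\in[K]}p_kF_k(x),\qquad \emptyset\ne\mathcal X\subseteq\{0,1\}^N, \tag{1}$$
where scenario $k$ has probability $p_k>0$ and cost function $F_k$. The elements of $\mathcal X$ are called *plans*. Let $\mathcal C_N$ be the class of these programs, with any number of scenarios, such that $|F_k(x)|\le4$ for all $k$ and all $x\in\mathcal X$. This imposes full recourse and fixes the unit of cost.

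Multipliers $\Lambda=(\lambda_k)_{k\in[K]}$ satisfy $\sum_kp_k\lambda_k=0$, and we write $\|\Lambda\|_p^2=\sum_kp_k\|\lambda_k\|^2$. The Lagrangian bound is
$$\underline L(\Lambda)=\sum_{k\in[K]}p_k\min_{x\in\mathcal X}\{F_k(x)+\lambda_k^\intercal x\}.$$
Let $F_k^c$ be the convex envelope of $F_k$ on $\operatorname{conv}(\mathcal X)$, let $F^c=\sum_kp_kF_k^c$, and let $z^*$ be the minimum of $F^c$. The *error* of $x\in\operatorname{conv}(\mathcal X)$ is $F^c(x)-z^*$.

The algorithms of [14] start from $\Lambda^0=0$ and use weights $\alpha^\nu>0$. At iteration $\nu\ge0$, scenario $k$ obtains $x_k^{\nu+1}$ from the following subproblem.

| Algorithm | Objective to minimize | Feasible set |
|---|---|---|
| DPHA | $F_k^c(x)+\lambda_k^{\nu\intercal}x+\frac{\alpha^\nu}{2}\lVert x-\hat x^\nu\rVert^2$ | $\operatorname{conv}(\mathcal X)$ |
| DPHH | $F_k(x)+\lambda_k^{\nu\intercal}x+\alpha^\nu\psi(x-\hat x^\nu)$ | $\mathcal X$ |
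| SA | $F_k(x)+\lambda_k^{\nu\intercal}x$ | $\mathcal X$ |

All three then compute
$$\hat x^{\nu+1}=\sum_{k\in[K]}p_kx_k^{\nu+1},\qquad \lambda_k^{\nu+1}=\lambda_k^\nu+\alpha^\nu(x_k^{\nu+1}-\hat x^{\nu+1}). \tag{2}$$
The initial estimate $\hat x^0$ is the weighted average of minimizers of the individual scenario costs. All computations are exact.

The standard penalty in the DPHH is $\psi(v)=\|v\|^2/2$. We allow any $\psi$ that depends only on $|v_1|,\dots,|v_N|$ and is finite for $v\neq0$. This includes the $\ell_1$, logarithmic and exponential penalties suggested in [14].

The SA obtains feasible solutions from a *consensus function*, by which we mean any rule that selects one of the plans generated so far. The MSA is the first iteration of the SA.

In [14] the DPHA stops as soon as the scenario solutions agree. We omit this test, since it can stop at a suboptimal point (see Section 4.2). Our lower bound concerns every iterate, so it also holds with the test.

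The subproblems of the SA and the DPHH can have several minimizers. For our examples on these two algorithms we assume the following.

**Assumption 1.** *At least one of these conditions holds.*

*(a) Each subproblem returns its first minimizer in the order in which we list the plans.*

*(b) Each weight is a rational number whose denominator is not divisible by $3$.*

Condition (b) covers all weights with a finite binary or decimal expansion, of any length, and allows any tie-breaking rule.

Finally, let $\Gamma=8N^{(N+1)/2}$. Suppose $A$ is a nonsingular $d\times d$ matrix with entries in $\{0,\pm1\}$ and $d\le N$. If $\|b\|_\infty\le8$, Cramer's rule and Hadamard's inequality bound each entry of $A^{-1}b$ by $8d^{d/2}$. Thus
$$\|b\|_\infty\le8\quad\Longrightarrow\quad\|A^{-1}b\|\le\Gamma. \tag{3}$$

### 1.2 Research Motivations and Contributions

Problems with $0/1$ data can be very badly conditioned, and this slows down methods with bounded steps. It does not by itself limit methods with freely chosen steps. For example, gradient descent minimizes any strictly convex quadratic in $N$ variables within $N$ iterations if its steps are the reciprocals of the eigenvalues. Our motivation is to find out whether dynamic weights can do something similar for scenario consensus.

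We use one instance $I_N\in\mathcal C_N$ for all the algorithms, together with a number $\chi=N^{(1/2-o(1))N}$.

1. With non-decreasing weights, the DPHA needs at least $\chi$ iterations to reach error $1/2$ on $I_N$. The exponent is exact over $\mathcal C_N$ for averaged iterates (Theorems 1 and 2).

2. If the weights may fall by a total factor $\kappa$, the lower bound becomes $\chi/\sqrt\kappa$. This is attained on $I_N$, up to rounding and a factor $N^{o(N)}$. One large decrease solves $I_N$ in two iterations (Proposition 3).

3. Under Assumption 1, the SA and the DPHH need at least $\chi/16$ iterations on $I_N$, with no restriction on the size or monotonicity of the weights (Theorem 3). The key step is a geometric quantity that grows by at most $16$ per iteration, however large the weight is.

4. Under Assumption 1, the SA can converge to the optimal value and never generate the optimal plan, even when this plan is unique and there is no duality gap (Proposition 7). This answers a question in [14, Section 7].

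Section 2 discusses earlier work and Section 3 constructs the instance. Section 4 treats the DPHA, and Section 5 treats the SA and the DPHH. Section 6 lists what remains open. Auxiliary proofs are in the Appendix.

## 2 Literature Review

Progressive hedging is due to Rockafellar and Wets [20]. Increasing weights were tested by Mulvey and Vladimirou [18] and analyzed by Lagos [14]. The method is a special case of the alternating direction method of multipliers (ADMM), for which Lorenz and Tran-Dinh [16] prove convergence with varying penalties. Lin et al. [15] observe that a penalty which grows too fast can prevent convergence to an optimum, an effect that is one half of our proof of Theorem 1. Our upper bound uses the averaging argument of He and Yuan [12]. Chen et al. [7] prove lower bounds on the KKT residual of the classical ADMM using two nearly parallel lines. Their instances are not binary programs.

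For integer problems, Watson and Woodruff [21] discuss cycling and the choice of weights, and Gade et al. [9] obtain Lagrangian bounds from the progressive hedging multipliers. Dual decomposition was developed by Carøe and Schultz [6], and Boland et al. [5] solve the convexified problem with a variant of progressive hedging. Consensus functions come from Bent and Van Hentenryck [4]. It is well known that Lagrangian subproblem solutions need not be primal optimal, which motivates averaging them [3].

The standard lower bound for subgradient methods [19, Theorem 3.2.1] needs a dimension larger than the number of iterations. Klein and Young [13] give polynomial lower bounds for Lagrangian methods on packing problems. Goffin [10] shows that the relaxation method, with its prescribed step rule, is not polynomial. In the other direction, Altschuler and Parrilo [2] show that irregular long steps accelerate gradient descent.

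The closest argument to ours is the classical one for the perceptron [17]: if all solutions are far away, bounded steps take a long time to reach one. Håstad [11] and Alon and Vũ [1] construct binary systems whose solutions have size $N^{(1/2+o(1))N}$. Deza et al. [8] study the related question of how close disjoint lattice polytopes can be. We take our ill-conditioned matrix from [1], and our bounds on the sum of the weights follow the perceptron argument. To our knowledge, the $N^{\Omega(N)}$ bound for unrestricted weights and the exact exponent for the DPHA are new.

## 3 The Mirrored Instance

Let $\chi_1(n)$ be the largest absolute value of an entry of $B^{-1}$, over all invertible $B\in\{0,1\}^{n\times n}$. Alon and Vũ [1] prove that $\chi_1(n)=n^{(1/2+o(1))n}$. For large even $N$, define
$$\chi=\chi_1\big(N-\lceil N^{2/3}\rceil-3\big)=N^{(1/2-o(1))N}.$$
Let $c=\frac12\mathbf 1$ be the center of the cube, $\rho=\|c\|=\sqrt N/2$, and $V=\{w\in\mathbb R^N:\mathbf 1^\intercal w=0\}$. We assume $N\ge8$, so that $\rho^2\ge2$.

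**Lemma 1.** *For every sufficiently large even $N$, there is a basis $g_1,\dots,g_{N-1}\in\{\pm\frac12\}^N$ of $V$ and a unit vector $u=\sum_ia_ig_i$, with all $a_i\ge0$, such that $|u^\intercal g_i|\le1/\chi$ for every $i$.*

*Proof.* See Appendix A.1. □

Let $q$ be the least power of $3$ larger than $2N$, and let $\beta_i=3+i/q\in(3,4)$. The instance $I_N$ has two equally likely scenarios. Its plans, in order, are
$$x^*=0,\quad c+g_1,\ c-g_1,\quad\dots,\quad c+g_{N-1},\ c-g_{N-1},$$
and its costs are
$$F_1(0)=F_2(0)=-1,\qquad F_1(c\pm g_i)=\mp\beta_i,\qquad F_2(c\pm g_i)=\pm\beta_i .$$
Thus $x^*$ has expected cost $-1$, and every other plan has expected cost $0$. Appendix A.2 gives a formulation with linear recourse.

Let $w^*\in V$ solve $g_i^\intercal w^*=\beta_i$ for all $i$, and define
$$r_i(w)=g_i^\intercal w-\beta_i=g_i^\intercal(w-w^*),\qquad \varphi(w)=\max_i|r_i(w)|,\qquad Q=\operatorname{conv}\{\pm g_i\}.$$
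An index $i$ is *active* at $w$ if $|r_i(w)|=\varphi(w)$. For $w\in V$ we have $w^\intercal c=0$, so
$$F_1(c\pm g_i)+w^\intercal(c\pm g_i)=\pm r_i(w),\qquad F_2(c\pm g_i)-w^\intercal(c\pm g_i)=\mp r_i(w). \tag{4}$$

**Proposition 1.** *For $w\in V$, the following hold.*

*(i) $\underline L(w,-w)=-\max\{1,\varphi(w)\}$. In particular, $I_N$ has no duality gap.*

*(ii) If $\varphi(w)\le2$, then $u^\intercal w\ge\chi$.*

*(iii) $\|w^*\|\le\Gamma$, and $Q$ contains every vector of $V$ with norm at most $4/\Gamma$.*

*Proof.* Part (i) follows from (4), from $F_k(0)=-1$ and from $\varphi(w^*)=0$.

For (ii), we have $1=\sum_ia_iu^\intercal g_i\le\sum_ia_i/\chi$. If $\varphi(w)\le2$, then $g_i^\intercal w\ge\beta_i-2\ge1$ for all $i$. Hence $u^\intercal w\ge\sum_ia_i\ge\chi$.

For (iii), apply (3) to the matrix with rows $\mathbf 1,2g_1,\dots,2g_{N-1}$. Every $v\in V$ with $\max_i|g_i^\intercal v|\le4$ then satisfies $\|v\|\le\Gamma$. This covers $w^*$. It also shows that the support function of $Q$ is at least $4/\Gamma$ on the unit vectors of $V$. □

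## 4 Dynamic Progressive Hedging Algorithm

On $I_N$, the multipliers need large weights in order to move, and the primal solution needs small weights. The primal solution cannot start until the multipliers have arrived. A non-decreasing sequence therefore offers the weights in the wrong order.

### 4.1 Lower Bound

We first describe the iterates. The convex hull of the plans is
$$\operatorname{conv}(\mathcal X)=\{sc+y:\ 0\le s\le1,\ y\in sQ\}.$$
The following affine functions agree with the costs on $\mathcal X$, so they are the convex envelopes:
$$F_1^c(sc+y)=s-1-w^{*\intercal}y,\qquad F_2^c(sc+y)=s-1+w^{*\intercal}y .$$
In particular, the error of $sc+y$ is exactly $s$.

**Proposition 2.** *For any positive weights, the DPHA on $I_N$ has $\hat x^\nu=s^\nu c$ and $\lambda_1^\nu=-\lambda_2^\nu=w^\nu\in V$, with $s^0=1$ and $w^0=0$. The two scenario solutions are $s^{\nu+1}c\pm y^{\nu+1}$ with $y^{\nu+1}\in s^{\nu+1}Q$, and*
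$$w^{\nu+1}=w^\nu+\alpha^\nu y^{\nu+1},\qquad (w^{\nu+1}-w^*)^\intercal y^{\nu+1}=-s^{\nu+1}\varphi(w^{\nu+1}), \tag{5}$$
$$s^{\nu+1}=\Pi_{[0,1]}\left(s^\nu+\frac{\varphi(w^{\nu+1})-1}{\alpha^\nu\rho^2}\right), \tag{6}$$
*where $\Pi_{[0,1]}$ is the projection onto $[0,1]$.*

*Proof.* The unique minimizers of $F_1^c$ and $F_2^c$ are $c+g_{N-1}$ and $c-g_{N-1}$, so $\hat x^0=c$. Suppose the iterates have the stated form at iteration $\nu$. Up to a constant, the first scenario solves
$$\min_{0\le s\le1,\ y\in sQ}\ (w^\nu-w^*)^\intercal y+s+\frac{\alpha^\nu}{2}\left(\|y\|^2+\rho^2(s-s^\nu)^2\right). \tag{7}$$
This problem has a unique solution $(s^{\nu+1},y^{\nu+1})$. The second scenario solves the same problem with $y$ replaced by $-y$. Since $Q=-Q$, its solution is $(s^{\nu+1},-y^{\nu+1})$. Update (2) now gives the form of the next iterates and the first equation of (5).

By first-order optimality, $(s^{\nu+1},y^{\nu+1})$ minimizes the linear function
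$$(w^{\nu+1}-w^*)^\intercal y+\big[1+\alpha^\nu\rho^2(s^{\nu+1}-s^\nu)\big]s$$
over the same set. The minimum of the first term over $y\in sQ$ is $-s\varphi(w^{\nu+1})$, which gives the second equation of (5). It also follows that $s^{\nu+1}$ minimizes
$$\big[1-\varphi(w^{\nu+1})+\alpha^\nu\rho^2(s^{\nu+1}-s^\nu)\big]s$$
over $s\in[0,1]$. This is the optimality condition of the projection (6). □

We say that the weights have *drop at most* $\kappa\ge1$ if $\alpha^\nu\ge\alpha^\mu/\kappa$ whenever $\nu\ge\mu$. The case $\kappa=1$ consists of all non-decreasing sequences, bounded or not.

**Theorem 1.** *Run the DPHA on $I_N$ with weights of drop at most $\kappa$. For every $\nu<\chi/\sqrt\kappa$, the points $x_1^\nu$, $x_2^\nu$ and $\hat x^\nu$ have error larger than $1/2$. So does every convex combination of these iterates.*

*Proof.* The error is affine and equals $s^\nu$ at these three points. It therefore suffices to show that $s^T\le1/2$ implies $T\ge\chi/\sqrt\kappa$.

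By (6), the value $s^\nu$ remains $1$ as long as $\varphi(w^\nu)>2$. Hence there is a first index $\tau\le T$ with $\varphi(w^\tau)\le2$. We have $\tau\ge1$ because $\varphi(0)>3$, and $s^{\tau-1}=1$.

Every $y\in Q$ satisfies $|u^\intercal y|\le1/\chi$. By Proposition 1(ii) and (5),
$$\chi\le u^\intercal w^\tau\le\frac1\chi\sum_{\mu=0}^{\tau-1}\alpha^\mu .$$
Some $\mu\le\tau-1$ thus has $\alpha^\mu\ge\chi^2/T$, and so $\alpha^\nu\ge\chi^2/(\kappa T)$ for all $\nu\ge\tau-1$.

Since $\varphi\ge0$, equation (6) gives $s^{\nu+1}\ge s^\nu-1/(\alpha^\nu\rho^2)$. Therefore
$$\frac12\le s^{\tau-1}-s^T\le\sum_{\nu=\tau-1}^{T-1}\frac1{\alpha^\nu\rho^2}\le\frac{\kappa T^2}{\chi^2\rho^2}.$$
The result follows from $\rho^2\ge2$. □

### 4.2 Matching Upper Bounds

The next two results hold for the whole class $\mathcal C_N$. They combine (3) with standard arguments and are proved in Appendix A.1.

**Lemma 2.** *For every program in $\mathcal C_N$, each $F_k^c$ is $\Gamma$-Lipschitz. Moreover, $\underline L$ has a maximizer $\Lambda^*$ with $\underline L(\Lambda^*)=z^*$ and $\|\Lambda^*\|_p\le\Gamma$.*

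**Theorem 2.** *For every program in $\mathcal C_N$, the DPHA with constant weight $\Gamma/\sqrt N$ satisfies*
$$F^c\Big(\frac1T\sum_{\nu=1}^T\hat x^\nu\Big)-z^*\le\frac{8N^{N/2+1}}{T}\qquad\text{for all }T\ge1.$$

Theorems 1 and 2 together determine the exponent.

**Corollary 1.** *Fix $0<\varepsilon\le1/2$. For each program, take the least number of iterations, over all non-decreasing weight sequences, after which the averaged DPHA iterate has error at most $\varepsilon$. The maximum of this number over $\mathcal C_N$ is $N^{(1/2+o(1))N}$ as $N\to\infty$ through even values.*

The dependence on $\kappa$ in Theorem 1 is also correct for $I_N$, as we show next. Note that $\Gamma\sqrt N=\chi N^{o(N)}$.

**Proposition 3.** *Consider the DPHA on $I_N$.*

*(i) With $\alpha^0=\Gamma^2$ and $\alpha^1=4/N$, both scenarios return $x^*$ in the second iteration.*

*(ii) For every $\kappa\ge1$, some sequence of drop at most $\kappa$ reaches error at most $1/2$ within $2\lceil\Gamma\sqrt{N/\kappa}\,\rceil$ iterations.*

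*Proof.* (i) For $\nu=0$, the unconstrained minimizer of (7) is $y=w^*/\Gamma^2$ and $s=1-1/(\Gamma^2\rho^2)\ge1/4$. Proposition 1(iii) gives $y\in\frac14Q$, so this point is feasible and $w^1=w^*$. For $\nu=1$, problem (7) is then solved by $y=0$ and $s=\Pi_{[0,1]}(s^1-1)=0$.

(ii) Let $m=\lceil\Gamma\sqrt{N/\kappa}\,\rceil$. Use the weight $2\Gamma^2/m$ for the first $m$ iterations and $m/\rho^2$ afterwards. The ratio of these weights is $N\Gamma^2/(2m^2)\le\kappa$. Suppose that $s^\nu>1/2$ for all $\nu\le2m$.

For $\nu<2m$, equation (5) and $y^{\nu+1}\in s^{\nu+1}Q$ give
$$-s^{\nu+1}\varphi(w^{\nu+1})\ge(w^\nu-w^*)^\intercal y^{\nu+1}\ge-s^{\nu+1}\varphi(w^\nu),$$
so $\varphi(w^{\nu+1})\le\varphi(w^\nu)$. Expanding $w^\nu=w^{\nu+1}-\alpha^\nu y^{\nu+1}$ also gives
$$\|w^\nu-w^*\|^2\ge\|w^{\nu+1}-w^*\|^2+2\alpha^\nu s^{\nu+1}\varphi(w^{\nu+1}).$$
Summing over $\nu<m$ yields $\Gamma^2\ge2\Gamma^2\varphi(w^m)$. Thus $\varphi(w^\nu)\le1/2$ for $m\le\nu\le2m$. By (6), each of the last $m$ iterations lowers $s^\nu$ by at least $1/(2m)$. Then $s^{2m}\le1/2$, a contradiction. □

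The calculation in (i) explains why we omit the stopping test of [14]. With constant weight $\Gamma^2$, the two scenarios agree in the second iteration, at a point of error $1-2/(\Gamma^2\rho^2)$.

## 5 Subgradient Algorithm and DPHA-based Heuristic

Proposition 3 shows that well-chosen weights can overcome the conditioning of $I_N$ when the subproblems are convex. We now show that they cannot do so for the SA or the DPHH.

### 5.1 Lower Bound for Arbitrary Weights

All binary vectors are equally far from the center of the cube. As a result, the two algorithms coincide on $I_N$.

**Proposition 4.** *Under Assumption 1, run the SA or the DPHH on $I_N$ and write $w^\nu=\lambda_1^\nu=-\lambda_2^\nu$. Suppose that $\varphi(w^\mu)>1$ for all $\mu\le\nu$. Then there is an index $i$ active at $w^\nu$ such that, with $\sigma=\operatorname{sign}r_i(w^\nu)$,*
$$x_1^{\nu+1}=c-\sigma g_i,\qquad x_2^{\nu+1}=c+\sigma g_i,\qquad w^{\nu+1}=w^\nu-\alpha^\nu\sigma g_i. \tag{8}$$

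*Proof.* We use induction, maintaining $w^\nu\in V$ and $\hat x^\nu=c$. Both hold initially. Since $\psi(x-c)$ has the same value for all binary $x$, the DPHH and the SA have the same minimizers.

By (4) and $\varphi(w^\nu)>1$, the minimizers of the first scenario are the plans $c-\operatorname{sign}(r_i(w^\nu))g_i$ with $i$ active. Those of the second scenario are their complements. Under Assumption 1(a), both scenarios select the smallest active index.

Under Assumption 1(b), there is only one active index. Indeed, by the earlier updates and $g_i^\intercal g_j\in\frac14\mathbb Z$, each $g_i^\intercal w^\nu$ is rational with denominator not divisible by $3$. If $r_i(w^\nu)=\pm r_j(w^\nu)$ for some $i\ne j$, the same would hold for $(i\mp j)/q$. This is impossible because $0<|i\mp j|<q$ and $q$ is a power of $3$.

In both cases the scenarios select the same index. Hence $\hat x^{\nu+1}=c$, and (2) gives (8). □

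A single step (8) can move the multiplier arbitrarily far, so $\|w^\nu\|$ does not measure progress. We use instead the distance from the origin to the line along which the multiplier moves. Define
$$d_i(w)=\operatorname{dist}(w,\mathbb Rg_i)=\sqrt{\|w\|^2-(g_i^\intercal w)^2/\rho^2}.$$
A step along $\pm g_i$ leaves $d_i$ unchanged, whatever its length. It remains to control a change of index.

**Proposition 5.** *If $j$ is active at $w$, then $d_j(w)\le d_i(w)+16$ for every $i$.*

*Proof.* Assume $i\ne j$. Choose unit vectors $e=\pm g_i/\rho$ and $f=\pm g_j/\rho$ with $a=e^\intercal w\ge0$ and $b=f^\intercal w\ge0$. Since $j$ is active,
$$\rho b\ge|r_j(w)|-4\ge|r_i(w)|-4\ge\rho a-8 .$$
Hence $a-b\le8/\rho$.

The vectors $g_i\pm g_j$ are nonzero and integral, so $\|e-f\|\ge1/\rho$. Because $e$ and $f$ have equal length, the decomposition
$$ae-bf=\frac{a+b}2(e-f)+\frac{a-b}2(e+f)$$
is orthogonal. The triangle inequality then gives
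$$d_i(w)+d_j(w)=\|w-ae\|+\|w-bf\|\ge\|ae-bf\|\ge\frac{a+b}{2\rho}.$$
Combining the two estimates,
$$d_j(w)^2-d_i(w)^2=(a-b)(a+b)\le\frac8\rho(a+b)\le16\big(d_i(w)+d_j(w)\big).$$
If $d_i(w)+d_j(w)=0$ there is nothing to prove. Otherwise, divide by this sum. □

**Theorem 3.** *Under Assumption 1, run the SA or the DPHH on $I_N$ with any positive weights. Consider any iteration $\nu$ such that*
$$\nu<\frac\chi{16}\qquad\text{or}\qquad\sum_{\mu<\nu}\alpha^\mu<\chi^2 .$$
*Then the two scenario plans disagree in every coordinate, both have expected cost $0$, and $\underline L(\Lambda^\nu)<-2$. The optimal value is $-1$.*

*Proof.* Let $T$ be the first index with $\varphi(w^T)\le2$, or $T=\infty$ if there is none. By Propositions 4 and 1(i), the conclusions hold for all $\nu<T$. It suffices to show that a finite $T$ satisfies $T\ge\chi/16$ and $\sum_{\mu<T}\alpha^\mu\ge\chi^2$.

For $\nu<T$, let $i_\nu$ be the index in (8), and put
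$$D_\nu=d_{i_\nu}(w^\nu)=d_{i_\nu}(w^{\nu+1}).$$
We have $D_0=0$. Proposition 5 at $w^{\nu+1}$ gives $D_{\nu+1}\le D_\nu+16$ whenever $\nu+1<T$. Thus $D_{T-1}\le16(T-1)$.

Since $\varphi(w^T)\le2$, we have $|g_i^\intercal w^T|\le6$ for every $i$. Decomposing $w^T$ along $g_{i_{T-1}}$ and its orthogonal complement, and using Proposition 1(ii), we obtain
$$\chi\le u^\intercal w^T\le\|w^T\|\le D_{T-1}+\frac6\rho\le16T .$$
Finally, (8) and $|u^\intercal g_i|\le1/\chi$ give $\chi\le u^\intercal w^T\le\chi^{-1}\sum_{\mu<T}\alpha^\mu$. □

The instance is fixed before the weights are chosen. Subject to Assumption 1, the theorem therefore covers line searches, rules that use the optimal value, randomized rules and exhaustive offline tuning. It covers every consensus function, because no scenario proposes $x^*$. It also covers the bounds that [9] extracts from the DPHH multipliers.

The next result shows that $I_N$ is eventually solved, so the obstacle is not cycling.

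**Proposition 6.** *(i) On every program in $\mathcal C_N$, the SA with constant weight $\varepsilon/N$ finds a bound of at least $z^*-\varepsilon$ within $\lceil N\Gamma^2/\varepsilon^2\rceil$ iterations.*

*(ii) Under Assumption 1(a), the SA and the DPHH with constant weight $4/N$ solve $I_N$ within $N\Gamma^2/4+1$ iterations.*

*Proof.* See Appendix A.1. □

### 5.2 Convergence without the Optimal Plan

Lagos asks whether the SA can converge to the optimal Lagrangian value without finding an optimal plan along the way. This can happen even without a duality gap.

**Proposition 7.** *There is a two-scenario program in $\mathcal C_3$, with a unique optimal plan and no duality gap, on which the SA never generates this plan under Assumption 1. If $\alpha^\nu\to0$ and $\sum_\nu\alpha^\nu=\infty$, its bounds converge to the optimal value.*

*Proof.* Take two equally likely scenarios and the following plans, in this order. The last two rows give the subproblem objectives when $\lambda_1=-\lambda_2=t(1,-1,0)$.

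| Plan | $100$ | $010$ | $011$ | $101$ | $000$ |
|---|---|---|---|---|---|
| $F_1$ | $-1/3$ | $1$ | $1/3$ | $1$ | $0$ |
| $F_2$ | $1$ | $-1/3$ | $1$ | $1/3$ | $0$ |
| Scenario 1 | $t-1/3$ | $1-t$ | $1/3-t$ | $1+t$ | $0$ |
| Scenario 2 | $1-t$ | $t-1/3$ | $1+t$ | $1/3-t$ | $0$ |

The plan $000$ has expected cost $0$, and all others have expected cost at least $1/3$. The Lagrangian bound is $-|t-1/3|$, so there is no duality gap.

If $t<1/3$, the scenarios select $100$ and $010$, and $t$ increases by $\alpha^\nu/2$. If $t>1/3$, they select $011$ and $101$, and $t$ decreases by $\alpha^\nu/2$. In both cases the multipliers keep the stated form. At $t=1/3$, Assumption 1(a) gives the first pair. Under Assumption 1(b), the value $t=1/3$ is never reached. Hence $000$ is never generated.

Now suppose that $\alpha^\nu\to0$ and $\sum_\nu\alpha^\nu=\infty$. The distance $\delta^\nu=|t^\nu-1/3|$ satisfies $\delta^{\nu+1}=|\delta^\nu-\alpha^\nu/2|$. The divergent sum forces $\delta^\nu\le\alpha^\nu/2$ infinitely often. Together with $\delta^{\nu+1}\le\max\{\delta^\nu,\alpha^\nu/2\}$, this gives $\delta^\nu\to0$. □

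### 5.3 Comparison with the DPHA

Our results make the comparison in [14, Section 5.1] quantitative. Fix an accuracy $\varepsilon\le1/2$ and take the worst case over $\mathcal C_N$, for even $N$, with the best admissible weights for each instance. We measure the DPHA by its averaged iterate. We measure the SA, under Assumption 1, by the distance from its best bound to $z^*$.

1. With non-decreasing weights, the DPHA needs $N^{(1/2+o(1))N}$ iterations. Increasing weights give no better exponent than a constant weight.

2. With weights bounded by $N^{o(N)}$, the SA needs $N^{(1+o(1))N}$ iterations, by Theorem 3 and Proposition 6.

3. With unrestricted weights, the SA needs between $N^{(1/2-o(1))N}$ and $N^{(1+o(1))N}$ iterations.

4. On $I_N$ itself, unrestricted weights reduce the DPHA to two iterations, while the SA and the DPHH still need at least $\chi/16$. All three algorithms use the same multiplier update, so this separation comes from their subproblems.

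## 6 Conclusions and Future Work

The convergence results of [14] cannot be strengthened to polynomial, or even $2^{O(N)}$, iteration bounds on binary programs with bounded costs. For the DPHA this is true of every non-decreasing sequence of weights. For the SA and the DPHH it is true of every sequence, under Assumption 1. The instance that shows this can be solved by evaluating its $2N-1$ plans.

Three questions remain open. First, we have not determined the exponent for the SA with unrestricted weights, which lies between $1/2$ and $1$. Second, Theorem 3 uses the exact symmetry of the two scenarios. It does not cover independently perturbed costs, or a tie-breaking rule designed jointly with weights that produce exact ties. Third, we do not know whether the DPHA with freely increasing and decreasing weights can reach constant accuracy in polynomially many iterations on all of $\mathcal C_N$.

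## A Appendix

### A.1 Mathematical Proofs

**Proof of Lemma 1.** Let $m=\lceil N^{2/3}\rceil$ and $n=N-m-3$. Since $N$ is even, $n+1$ and $m$ have the same parity. By the definition of $\chi$, there is an invertible $B\in\{0,1\}^{n\times n}$ whose inverse has a column $v$ with $\|v\|\ge\chi$. Write $B_i$ for the rows of $B$, and define
$$h_0=(1,\mathbf 1),\qquad h_i=(1,\mathbf 1-2B_i)\quad(i\in[n]),\qquad u_0=\tfrac12(\mathbf 1^\intercal v,\,-v).$$
The sign vectors $h_0,\dots,h_n$ form a basis of $\mathbb R^{n+1}$. Moreover, $u_0^\intercal h_0=0$, $u_0^\intercal h_i=B_iv\in\{0,1\}$ and $\|u_0\|\ge\chi/2$.

We now extend these vectors so that they are all orthogonal to one sign vector. For uniformly random $\eta\in\{\pm1\}^{n+1}$, Hoeffding's inequality gives
$$\mathbb P\Big(\max_i|\eta^\intercal h_i|>m-2\Big)\le2N\exp\Big(-\frac{(m-2)^2}{2N}\Big),$$
which is less than $1$ for large $N$. Fix an $\eta$ outside this event. By parity, there are vectors $b_i\in\{\pm1\}^m$ with $\mathbf 1^\intercal b_i=-\eta^\intercal h_i$. Each of them contains both signs.

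Let $\xi=(\eta,1,1,\mathbf 1)\in\{\pm1\}^N$. Let $\mathcal G$ consist of all vectors $(h_i,\sigma,-\sigma,b)$, where $0\le i\le n$, $\sigma=\pm1$ and $b$ is a permutation of $b_i$. Every member of $\mathcal G$ is orthogonal to $\xi$.

Taking differences, the span of $\mathcal G$ contains $(0,1,-1,0)$ and all vectors $(0,0,0,b)$ with $\mathbf 1^\intercal b=0$. These span a space of dimension $m$. The span of $\mathcal G$ also projects onto the whole space of the first $n+1$ coordinates. Its dimension is therefore at least $m+n+1=N-1$, so it equals $\xi^\perp$.

The vector
$$\tilde u=\big(u_0,\ -\tfrac12\eta^\intercal u_0,\ -\tfrac12\eta^\intercal u_0,\ 0\big)$$
belongs to $\xi^\perp$ and has norm at least $\chi/2$. Its inner product with each member of $\mathcal G$ is $0$ or $1$.

Choose a basis $\tilde g_1,\dots,\tilde g_{N-1}$ of $\xi^\perp$ from $\mathcal G$. The orthogonal matrix $S=\operatorname{diag}(\xi)$ maps $\xi^\perp$ onto $V$. Set $g_i=S\tilde g_i/2$ and $u=S\tilde u/\|\tilde u\|$. Then $|u^\intercal g_i|\le1/\chi$. Finally, write $u=\sum_ia_ig_i$ and replace $g_i$ by $-g_i$ whenever $a_i<0$. □

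**Proof of Lemma 2.** Let $d$ be the dimension of $\operatorname{conv}(\mathcal X)$. The case $d=0$ is immediate. By linear programming duality, $F_k^c(x)$ is the maximum of $\ell(x)$ over the affine functions $\ell$ on the affine hull of $\mathcal X$ that satisfy $\ell\le F_k$ on $\mathcal X$. These functions form a pointed polyhedron, so it suffices to consider its vertices.

Each vertex agrees with $F_k$ at $d+1$ affinely independent plans $v_0,\dots,v_d$. Select $d$ coordinates on which the vectors $v_i-v_0$ are linearly independent. By (3), the system
$$a^\intercal(v_i-v_0)=F_k(v_i)-F_k(v_0),\qquad i\in[d],$$
has a solution supported on these coordinates with $\|a\|\le\Gamma$. Hence $F_k^c$ is the restriction of a maximum of finitely many $\Gamma$-Lipschitz affine functions on $\mathbb R^N$.

Let $x^\circ$ minimize $F^c$. The optimality conditions for these extensions give subgradients $a_k$ at $x^\circ$ with $\|a_k\|\le\Gamma$, whose mean $\bar a=\sum_kp_ka_k$ satisfies $\bar a^\intercal(x-x^\circ)\ge0$ on $\operatorname{conv}(\mathcal X)$.

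Put $\lambda_k^*=\bar a-a_k$. Then $\sum_kp_k\lambda_k^*=0$ and $\|\Lambda^*\|_p^2\le\sum_kp_k\|a_k\|^2\le\Gamma^2$. The point $x^\circ$ minimizes $F_k^c(x)+\lambda_k^{*\intercal}x$ for each $k$. Passing to convex envelopes does not change the minima that define $\underline L$. Therefore $\underline L(\Lambda^*)=z^*$, and evaluation at $x^\circ$ gives $\underline L(\Lambda)\le z^*$ for all multipliers $\Lambda$. □

**Proof of Theorem 2.** We follow the averaging argument of [12]. Let $\alpha=\Gamma/\sqrt N$ and let $x^\circ$ minimize $F^c$. Optimality of $x_k^{\nu+1}$ and update (2) give
$$F_k^c(x_k^{\nu+1})-F_k^c(x^\circ)\le\big[\lambda_k^{\nu+1}+\alpha(\hat x^{\nu+1}-\hat x^\nu)\big]^\intercal(x^\circ-x_k^{\nu+1}).$$
Take arbitrary vectors $\pi_k$ with $\|\pi_k\|\le\Gamma$. Averaging over $k$ and using $\sum_kp_k\lambda_k^{\nu+1}=0$, we obtain
$$\begin{aligned}&\sum_kp_k\big[F_k^c(x_k^{\nu+1})+\pi_k^\intercal(x_k^{\nu+1}-\hat x^{\nu+1})\big]-z^*\\&\qquad\le\frac1\alpha\sum_kp_k(\pi_k-\lambda_k^{\nu+1})^\intercal(\lambda_k^{\nu+1}-\lambda_k^\nu)+\alpha(x^\circ-\hat x^{\nu+1})^\intercal(\hat x^{\nu+1}-\hat x^\nu).\end{aligned}$$
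Apply $2(v-b)^\intercal(b-a)\le\|v-a\|^2-\|v-b\|^2$ to each product on the right, and sum over $\nu<T$. Let $\bar x_k$ and $\bar x$ be the averages of $x_k^\nu$ and $\hat x^\nu$ over $1\le\nu\le T$. Using convexity, $\Lambda^0=0$ and $\|x^\circ-\hat x^0\|^2\le N$, we get
$$\sum_kp_k\big[F_k^c(\bar x_k)+\pi_k^\intercal(\bar x_k-\bar x)\big]-z^*\le\frac{\Gamma^2/\alpha+\alpha N}{2T}=\frac{8N^{N/2+1}}T .$$
Choose $\pi_k$ with $\pi_k^\intercal(\bar x_k-\bar x)=\Gamma\|\bar x_k-\bar x\|$. By Lemma 2, the left side is then at least $F^c(\bar x)-z^*$. □

**Proof of Proposition 6.** (i) This is the usual subgradient estimate, as in [14, Theorem 2], with $\Lambda^*$ from Lemma 2. The definition of $\underline L$ gives
$$z^*-\underline L(\Lambda^\nu)\le\sum_kp_k(\lambda_k^*-\lambda_k^\nu)^\intercal(x_k^{\nu+1}-\hat x^{\nu+1}).$$
With $\alpha=\varepsilon/N$, update (2) implies
$$\|\Lambda^{\nu+1}-\Lambda^*\|_p^2\le\|\Lambda^\nu-\Lambda^*\|_p^2-2\alpha\big(z^*-\underline L(\Lambda^\nu)\big)+\alpha^2N .$$
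Summing over $\nu<T$ shows that the best bound is within $N\Gamma^2/(2\varepsilon T)+\varepsilon/2$ of $z^*$.

(ii) While $\varphi(w^\nu)>1$, equation (8) with $\alpha^\nu=1/\rho^2$ gives
$$\|w^{\nu+1}-w^*\|^2=\|w^\nu-w^*\|^2-\frac{2\varphi(w^\nu)-1}{\rho^2}\le\|w^\nu-w^*\|^2-\frac1{\rho^2}.$$
Since $\|w^*\|\le\Gamma$, there is a first $\nu\le\rho^2\Gamma^2$ with $\varphi(w^\nu)\le1$. At this iteration $\hat x^\nu=c$, and $x^*$ is the first minimizer in both scenarios. Both return $x^*$, and the Lagrangian bound equals $-1$. □

### A.2 Formulation of the Mirrored Instance

Introduce one continuous second-stage variable $\theta_v$ for each plan $v$ of $I_N$. Let $f_{kv}\in[-4,4]$ be the cost assigned to $v$ in scenario $k$ in Section 3. The second-stage problem is
$$\min\Big\{\sum_{v\in\mathcal X}f_{kv}\theta_v\ :\ \sum_{v\in\mathcal X}\theta_vv=x,\quad\sum_{v\in\mathcal X}\theta_v=1,\quad\theta\ge0\Big\}.$$
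Each plan $x$ is a vertex of the cube, so the only feasible solution has $\theta_x=1$ and value $F_k(x)$. For $x\in\operatorname{conv}(\mathcal X)$, the value is $F_k^c(x)$. Thus the convex relaxation defined in [14] coincides with the convex envelope on this instance. The recourse matrix has $0/1$ entries and is the same in both scenarios, and the whole instance can be written with $O(N^2)$ bits.
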